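# A Sharp Dimension Threshold for Recovering Circuit Structure from Collective Dynamics in Sigmoidal Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Different circuits can generate the same collective dynamics, which suggests that neural manifolds say little about connectivity. We determine when this ambiguity occurs in field models with a compact $d$-dimensional similarity space, connectivity of rank $D$, a tanh or arctan transfer function, and arbitrary firing thresholds. If $d<D$, a generic circuit is determined by its exact flow on any open set of latent states: every circuit of dimension at most $d$ with that flow contains a copy of it. If $d\ge D$, no circuit with non-zero recurrent drive has this property. We then show that the latent variables need not be observed. Within a generic class of circuits, with $d<D$ or with unrestricted rank, the exact response of one readout to one input channel determines the circuit up to isomorphism. Finally, when distinct neurons prefer distinct latent axes, an explicit filter recovers the similarity space from approximate, large-amplitude measurements of the flow, even for unknown saturating transfer functions.

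**Keywords:** neural manifold, neural field model, low-rank connectivity, identifiability, inverse problem

## Introduction

A large recurrent network can be described through its neurons or through its states. In the first description, neurons occupy positions in a *similarity space*, and these positions determine the synaptic weights. In the second, the population activity follows a flow on a low-dimensional *neural manifold*. Rings and tori have been found in recorded activity [1–3], and a central question is what such population-level observations imply about the wiring [4].

Pezon, Schmutz and Gerstner [5] placed both descriptions in one model, building on low-rank networks [6, 7]. They expressed the $D$-dimensional flow as an integral over a $d$-dimensional similarity space. They also exhibited two circuits with identical flows, and showed that one-dimensional circuits approximate arbitrary flows. They concluded that circuit structure cannot be read from the collective dynamics. Their examples leave open whether this ambiguity is the rule or the exception.

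Earlier results point in both directions. Finite sigmoidal networks are generically determined by their function, in the feedforward [8–10] and in the recurrent case [11]. Those proofs isolate one neuron at a time, whereas a single neuron in a field has no effect. At the other extreme, infinite-width networks whose parameters fill the whole parameter space have an infinite-dimensional null space [12]. Circuit models lie in between, since their neurons form a continuum of low dimension. For them, nonlinear realisation theory identifies the latent space only up to a diffeomorphism [13], and kernel reconstruction starts from observations of the whole field [14].

We address three questions. (i) For which $d$ and $D$ does the flow determine the circuit? (ii) Is access to the latent variables necessary? (iii) Does information about the circuit survive measurement error and finite network size?

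The results follow this order. For tanh and arctan neurons, we show that $d=D$ is a sharp threshold between generic uniqueness and systematic ambiguity. We then identify generic fields, including fields of infinite rank, from one input and one output. Lastly, we give a stable reconstruction of the similarity space for circuits whose neurons prefer distinct latent axes. To our knowledge, these three results are new.

## Results

### Field models with heterogeneous thresholds

We use the field model of [5], with time in units of the membrane time constant:

$$\partial_t v_t(z)=-v_t(z)+\int_{\mathcal M}w(z,z')\,\phi\big(v_t(z')+\theta(z')\big)\,\rho(dz')+e(z)I(t).\tag{1}$$

Here $\rho$ is the distribution of the neurons over $\mathcal M$, and $e$ gives the weights of an input $I$. The *threshold* $\theta$ is equivalent to a constant external input, and also appears in the universal approximation result of [5]. The main example is $\phi=\tanh$. A positive rate proportional to $1+\tanh$ reduces to it by absorbing a constant drive into $\theta$.

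If $w(z,z')=f(z)\cdot g(z')$ with $f,g:\mathcal M\to\mathbb R^D$, then without input the field $v_t=f\cdot\kappa(t)$ obeys

$$\dot\kappa=-\kappa+\Psi(\kappa),\qquad \Psi(\kappa)=\int_{\mathcal M}g(z)\,\phi\big(f(z)\cdot\kappa+\theta(z)\big)\,\rho(dz).\tag{2}$$

We call $\Psi$ the *drive*. Three changes never affect it: relabelling neurons, reversing the sign convention of a neuron, and trading the density of neurons against their outgoing weights. Circuits related in this way are *isomorphic*.

### The flow determines a generic circuit exactly when $d<D$

Suppose that $\Psi$ is known on an open set of latent states, however small. Our main result, Theorem 1 in the Methods, has two parts.

- **If $d<D$,** then for a generic circuit, no circuit of lower dimension has the same flow, and every circuit of the same dimension with that flow contains a copy of it. Within the generic class, equal flows imply isomorphic circuits.
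- **If $d\ge D$,** every non-zero drive is reproduced exactly by a continuum of $D$-dimensional circuits, none of which contains the original. Their thresholds are allowed to be unbounded.

To see the mechanism, group neurons into *pools* according to the axis spanned by $f(z)$. We show that each pool leaves its own trace in the flow, so that neurons can compensate for one another only within a pool. The axes form a space of dimension $D-1$. For $d<D$, a typical pool is therefore finite, and finitely many sigmoids can be told apart. With $D$ dimensions, each pool can hold a continuum of thresholds, which can imitate any sigmoid of lower gain.

The genericity condition is explicit. It holds for the cosine ring model with a uniform non-zero threshold ($d=1$, $D=2$). It also holds for the hexagonal torus model, $f(z)=(e^{iz_1},e^{iz_2},e^{i(z_1+z_2)})\in\mathbb R^6$ with $g\propto f$. No one-dimensional circuit therefore generates this torus flow exactly. In the pair of circuits with identical flows in [5], which uses a step transfer function, the planar circuit has $d=D=2$.

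Theorem 1 also gives a converse to the symmetry theorem of [5]. For generic circuits with $d<D$, every linear symmetry of the flow comes from an automorphism of the circuit (Corollary 1).

### One input and one readout suffice

Now suppose that an experimenter controls only the scalar $I(t)$ and observes only

$$y(t)=\int_{\mathcal M}c(z)\,\phi\big(v_t(z)+\theta(z)\big)\,\rho(dz).\tag{3}$$

The space $\mathcal M$, the rank, all weights and the initial state are unknown. Theorem 2 shows that exact responses to weak, brief inputs determine the circuit among all *irreducible* circuits. Roughly, these are circuits in which the input reaches every neuron, every neuron has a path to the readout, and pools are finite and free of duplicates.

Irreducibility is generic when $d<D$, and in every dimension when the rank is unrestricted (Proposition 1). This holds even if $e$ and $c$ are confined to small patches of $\mathcal M$.

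The proof exploits the leak. A very strong input saturates the neurons and leaves a pure contraction of the state space. By analytic continuation, any relation between two circuits must respect this contraction, and it therefore holds on a whole linear space of joint states.

### The footprint of the circuit survives noise

Suppose that distinct neurons prefer distinct axes, as in the torus model and, generically, whenever $2d+1<D$. A windowed Fourier transform of the drive then concentrates on a copy of $\mathcal M$.

If the drive is known with mean error of order $R^{-d-1}$ over latent states of size $R$, thresholding this transform recovers that copy with resolution $O(\sqrt{\log R}/R)$ (Theorem 3). The drive of a network of $N\gg R^{2d+2}$ neurons is accurate enough. Each neuron may have its own unknown, monotone, uniformly saturating transfer function, including a step.

## Discussion

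The answer to the first question is a threshold. The ambiguity described in [5] is unavoidable when $d\ge D$, whereas for $d<D$ a generic circuit is the essentially unique realisation of its flow in the lowest dimension. Heterogeneity among neurons with proportional inputs, which [5] proposed as one cause of mismatch, is the only exact cause in our setting. The second question has a negative answer for irreducible circuits, and the third a positive answer when preferred axes are distinct.

There are several limitations. First, Theorems 1 and 2 assume exact data and a known transfer function and time constant. They use analytic continuation and give no error bound. Theorem 3 gives one, but it requires large latent amplitudes and recovers only the similarity space.

Second, Theorem 1 needs an open set of latent states. We make no claim about data confined to an attractor, so applying it would generally require perturbation experiments.

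Finally, the alternative circuits for $d\ge D$ use unbounded thresholds when $\phi=\tanh$. For arctan, smooth bounded thresholds suffice under mild conditions (Appendix B). We do not know whether they suffice for tanh.

## Methods

### Network model

**Sigmoids.** A *sigmoid* is an odd, increasing, smooth function $\phi$ with limits $\pm1$ and two further properties.

- **(S1)** For some $\eta>0$, $\phi'$ extends meromorphically to $|\mathrm{Im}\,x|<2\eta$, with poles exactly at $\pm i\eta$. It is bounded on $|\mathrm{Im}\,x|\le\eta'$ for each $\eta'<\eta$.
- **(S2)** For $0<\lambda<1$, we have $\phi(\lambda x)=\int\phi(x+\beta)q_\lambda(\beta)\,d\beta$, where the $q_\lambda$ are probability densities, jointly measurable in $(\lambda,\beta)$.

For $\frac2\pi\arctan$, take $\eta=1$ and the Cauchy density of scale $1/\lambda-1$. For $\tanh$, take $\eta=\pi/2$ and

$$q_\lambda(\beta)=\frac{\sin\pi\lambda}{\pi(\cosh2\lambda\beta+\cos\pi\lambda)},\qquad \widehat{q_\lambda}(\xi)=\frac{\sinh(\pi\xi/2)}{\lambda\sinh(\pi\xi/2\lambda)}.$$

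Then (S2) follows from $\widehat{\phi'}(\xi)=\pi\xi/\sinh(\pi\xi/2)$. Except in Theorem 3, all circuits share one sigmoid.

**Circuits.** A *circuit* $\mathcal C$ consists of a standard Borel probability space $(\mathcal M,\rho)$, a real Borel function $\theta$, and a bounded Borel kernel $w$. An *isomorphism* from $\mathcal C$ to $\tilde{\mathcal C}$ is a Borel bijection $S$ between sets of full measure, together with Borel functions $\epsilon(z)=\pm1$ and $h(z)>0$, such that $S_*(h\rho)=\tilde\rho$ and, almost everywhere,

$$\tilde\theta(Sz)=\epsilon(z)\theta(z),\qquad \tilde w(Sz,Sz')\,h(z')=\epsilon(z)\epsilon(z')\,w(z,z').\tag{4}$$

### The dimension threshold

A *rank-$D$ circuit* has $w(z,z')=f(z)\cdot g(z')$, with $f,g:\mathcal M\to\mathbb R^D$ bounded and Borel, and $f\ne0$ a.e. It has *dimension $d$* if $\mathcal M$ is a closed Riemannian $d$-manifold, not necessarily connected, and $f$ is Lipschitz. The Lipschitz condition excludes space-filling curves.

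Let $r=(f,\theta):\mathcal M\to\mathbb R^{D+1}$. Two distinct neurons are *twins* if $r(z)=\pm r(z')$. The *similarity space* is $\mathcal M$ with twins identified. The vector measure

$$\mu=r_*(g\rho)-(-r)_*(g\rho)$$

records the total outgoing weight of the neurons with each response, and $\Psi(\kappa)=\frac12\int\phi(a\cdot\kappa+b)\,\mu(da,db)$. We say that $\tilde{\mathcal C}$ *contains* $\mathcal C$ if $\mu$ is the restriction of $\tilde\mu$ to a Borel set.

A rank-$D$ circuit of dimension $d\ge1$ is *regular* if:

- $\rho$ is equivalent to the volume measure, and $g\neq0$ a.e.;
- $f$ is $C^1$ and nowhere zero, and the axis map $[f]:\mathcal M\to\mathbb{RP}^{D-1}$ is an immersion a.e.;
- after a null set is removed, there are no twins.

Regularity forces $d<D$, and is then generic by Proposition 1.

**Theorem 1.** *Let $\mathcal C$ be a rank-$D$ circuit of dimension $d$.*

1. *Let $d<D$ and let $\mathcal C$ be regular. Let $\tilde{\mathcal C}$ be a rank-$D$ circuit of dimension $\tilde d$, with $\tilde\Psi=\Psi$ on a non-empty open set.*

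   *(a) If $\tilde d\le d$, then $\tilde d=d$ and $\tilde{\mathcal C}$ contains $\mathcal C$.*

   *(b) If $\tilde{\mathcal C}$ is regular, then $\tilde d=d$ and the circuits are isomorphic, with $\tilde f\circ S=\epsilon f$ and $h\,(\tilde g\circ S)=\epsilon g$. If $\theta$ and $\tilde\theta$ are also continuous, the similarity spaces are homeomorphic.*

2. *Let $d\ge D$ and $\Psi\not\equiv0$. There is a one-parameter family of rank-$D$ circuits of dimension $D$ with drive $\Psi$. None of them contains $\mathcal C$ or another member of the family.*

**Corollary 1.** *If $\mathcal C$ is regular and $T\in GL(D)$ satisfies $\Psi\circ T=T\circ\Psi$, then there is an isomorphism $S$ of $\mathcal C$ with itself such that $f\circ S=\epsilon\,T^\top f$.*

### One input and one readout

Equip a circuit of any rank with bounded Borel weights $e,c$ and an initial state in $B(\mathcal M)$, the space of bounded Borel functions with the supremum norm. Two such circuits have *the same behaviour* if, for some $\delta>0$, the difference $y(t)-\tilde y(t)$ equals one fixed constant for all $0\le t<\delta$ and all piecewise constant inputs with $|I|<\delta$.

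Write $Wa=\int w(\cdot,z')a(z')\rho(dz')$ and $F(a)=W\phi(\theta+a)$. We use two subspaces of $B(\mathcal M)$:

- $V$ is the smallest closed subspace that contains $e$ and is stable under $F$. It plays the role of the latent space.
- $V_0$ is the smallest subspace that contains $e$ and is stable under $a\mapsto W\,\mathrm{sgn}(a)$, where $\mathrm{sgn}\,0=0$.

In this setting, $z$ and $z'$ share a *pool* if the functionals $a\mapsto a(z)$ and $a\mapsto a(z')$ on $V$ are non-zero multiples of each other. They are *twins* if $(\theta(z),a(z))=\pm(\theta(z'),a(z'))$ for all $a\in V$, with one fixed sign. The circuit is *irreducible* if:

- **(I1)** Some $a\in V_0$ is non-zero a.e.
- **(I2)** After a null set is removed, pools are finite and there are no twins.
- **(I3)** If $c=0$ a.e. on a Borel set $H$, and $w=0$ a.e. on $(\mathcal M\setminus H)\times H$, then $\rho(H)=0$.

**Theorem 2.** *Two irreducible circuits with the same behaviour are isomorphic, with $\tilde e\circ S=\epsilon e$ and $h\,(\tilde c\circ S)=\epsilon c$. If, in both circuits, $\mathcal M$ is a compact metric space, $\rho$ has full support and $\theta,e,w$ are continuous, then the similarity spaces are homeomorphic.*

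**Proposition 1.** *Fix a closed manifold of dimension $d\ge1$, a distribution $\rho$ equivalent to volume, and continuous functions $\theta,e,c$ with $e,c\not\equiv0$. Use the $C^\infty$ topology.*

1. *If $d<D$, the circuit is regular and irreducible for a residual set of smooth pairs $(f,g)$.*
2. *For every $d$, the circuit is irreducible and has no twins for an open dense set of smooth kernels $w$.*

### Stable reconstruction

Consider a rank-$D$ circuit of dimension $d$, with $\rho$ bounded below by a positive multiple of volume. Assume that $f$ and $g$ are continuous and nowhere zero, and that $[f]$ is injective. The set of preferred directions,

$$\Gamma=\{\pm f(z)/|f(z)|:z\in\mathcal M\}\subset S^{D-1},$$

then consists of two disjoint copies of $\mathcal M$.

In Eq.(2), replace $\phi(\cdot+\theta(z))$ by any jointly Borel family of non-decreasing functions $\phi_z$ with limits $\pm1$. Assume that $\phi_z(L)\ge\frac78$ and $\phi_z(-L)\le-\frac78$ for some $L>0$ and all $z$. Fix $k>0$ with $kL\le\min|f|$. For an estimate $\Psi^*$ of the drive, define

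$$B^*(\omega)=\mathbb E\big[\Psi^*(K)\sin(k\,\omega\cdot K)\big],\qquad K\sim\mathcal N(0,R^2\mathrm{Id}),\quad \omega\in S^{D-1}.$$

**Theorem 3.** *Under these assumptions, there are $c_0,C_0,R_0>0$, depending on the circuit and on $k$, such that the following holds. Let $R\ge R_0$ and $\mathbb E|\Psi^*(K)-\Psi(K)|\le c_0R^{-d-1}$, and set $\delta_R=C_0\sqrt{\log R}/R$.*

1. *The set $\{\omega:|B^*(\omega)|\ge2c_0R^{-d-1}\}$ contains $\Gamma$ and lies within distance $\delta_R$ of $\Gamma$.*
2. *Suppose that $\Psi^*$ is the drive of another rank-$D$ circuit, on any space, with rates bounded by $1$ and $\int|g^*|d\rho^*\le R$. Then every point of $\Gamma$ lies within $\delta_R$ of its set of preferred directions.*
3. *The drive of a network of $N$ neurons drawn independently from $\rho$ satisfies the error bound with probability at least $1-C_0R^{d+1}/\sqrt N$.*

## Appendix

### A Separating the pools

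We begin with two lemmas. The first is the pole argument familiar from finite networks [9, 10]. The second rests on the classical fact that the spectrum of a ridge function lies on a line [12, 15]. Disintegration over directions is also used in [16].

Call a set of pairs $(b,\gamma)\in\mathbb R\times(0,\infty)$ *sparse* if, for each $\delta>0$, only finitely many of them have $\gamma>\delta$.

**Lemma 1.** *Let the distinct pairs $(b_j,\gamma_j)$ form a sparse set, and let $\sum_j|c_j|<\infty$. If $\sum_jc_j\gamma_j\phi'(b_j+\gamma_js)=0$ for all real $s$, then every $c_j$ is zero.*

*Proof.* Discard the zero coefficients and suppose that some terms remain. Let $\gamma_1$ be the largest gain, and consider the strip $|\mathrm{Im}\,s|<2\eta/\gamma_1$. By (S1), the terms with $\gamma_j\le\gamma_1/3$ sum to a holomorphic function there. The other terms are finite in number and meromorphic, with poles only at $(\pm i\eta-b_j)/\gamma_j$. Only the first term has a pole at $(i\eta-b_1)/\gamma_1$, so the sum cannot vanish identically. □

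Let $P=\mathbb R\times(0,\gamma_{\max}]\times\Omega$, where $\Omega$ is $\mathbb R^n$ or $\mathbb R^{\mathbb N}$.

**Lemma 2.** *Let $\nu$ be a finite signed measure carried by a Borel set $Q\subset P$. Suppose that*

$$\int\phi\big(b+\gamma(s+\omega\cdot\kappa)\big)\,\nu(db,d\gamma,d\omega)$$

*is constant over all $s\in\mathbb R$ and all finitely supported $\kappa$. Let $G\subset\Omega$ be Borel. If the fibre of $Q$ over each $\omega\in G$ is sparse, then the restriction of $\nu$ to $\{\omega\in G\}$ is zero.*

*Proof.* Let $\lambda$ be the $\Omega$-marginal of $|\nu|$. Disintegrate $\nu=\int\nu_\omega\,\lambda(d\omega)$, where each $\nu_\omega$ has total variation $1$.

Differentiate the hypothesis in $s$, then take the Fourier transform in $s$. Fubini's theorem applies because $\int\gamma\phi'(b+\gamma s)ds=2$. We obtain

$$\int_\Omega e^{i\xi\,\omega\cdot\kappa}\,\widehat{u_\omega}(\xi)\,\lambda(d\omega)=0,\qquad u_\omega(s):=\int\gamma\phi'(b+\gamma s)\,\nu_\omega(db,d\gamma).$$

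Fix $\xi\ne0$ and vary $\kappa$. All finite-dimensional marginals of the complex measure $\widehat{u_\omega}(\xi)\lambda(d\omega)$ have zero Fourier transform, so this measure is zero. Using rational $\xi$ and continuity, we get

$$u_\omega\equiv0\quad\text{for }\lambda\text{-a.e. }\omega.\tag{5}$$

For a.e. $\omega\in G$, the measure $\nu_\omega$ is carried by a sparse set, and Lemma 1 gives $\nu_\omega=0$. Since $\nu_\omega$ has total variation $1$, it follows that $\lambda(G)=0$. □

Eq.(5) does not use sparseness. It is the precise sense in which compensation occurs only within pools.

### B The dimension threshold

We use the area formula [17, §3.2]. For a Lipschitz map $\omega$ from a Borel subset $A$ of a closed $d$-manifold into a Euclidean space,

$$\int\#\big(A\cap\omega^{-1}(x)\big)\,\mathcal H^d(dx)=\int_AJ_d\omega\;d\mathrm{vol}<\infty,\tag{6}$$

where $\mathcal H^d$ is Hausdorff measure and $J_d\omega$ is the Jacobian. Thus $\mathcal H^d$-almost every fibre is finite. If $\omega$ is an immersion a.e., preimages of $\mathcal H^d$-null sets are null.

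**Proof of Theorem 1.**

*Point 1(a).* By (S1) and the boundedness of $f$ and $\tilde f$, both drives are real-analytic. They therefore agree on all of $\mathbb R^D$.

By Fubini's theorem, we can rotate the coordinates so that $f_1\neq0$ $\rho$-a.e. and $\tilde f_1\ne0$ $\tilde\rho$-a.e. In each circuit, set

$$\sigma=\mathrm{sgn}f_1,\qquad \omega=(f_2,\dots,f_D)/f_1,\qquad p=(b,\gamma,\omega)=(\sigma\theta,|f_1|,\omega).$$

Since $\phi$ is odd, $\phi(f\cdot\kappa+\theta)=\sigma\,\phi\big(b+\gamma(\kappa_1+\omega\cdot(\kappa_2,\dots,\kappa_D))\big)$. Each component of

$$\nu=p_*(\sigma g\rho)-\tilde p_*(\tilde\sigma\tilde g\tilde\rho)$$

therefore satisfies the integral hypothesis of Lemma 2. The measure $\nu$ is the restriction of $\mu-\tilde\mu$ to $\{a_1>0\}$, written in new coordinates. By Lusin's theorem, it is carried by a Borel subset $Q$ of the union of the images of $p$ and $\tilde p$.

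The map $\omega$ is Lipschitz on each set $\{|f_1|\ge1/n\}$, and likewise for $\tilde\omega$. By Eq.(6), there is an $\mathcal H^d$-null Borel set $E\subset\mathbb R^{D-1}$ outside which all these restricted maps have finite fibres. If $\tilde d<d$, the whole image of $\tilde\omega$ is $\mathcal H^d$-null, and we include it in $E$.

The fibres of $Q$ outside $E$ are sparse. By Lemma 2, and because $\mu$ and $\tilde\mu$ are odd, these two measures agree on

$$U=\{(a,b):a_1\ne0,\ (a_2,\dots,a_D)/a_1\notin E\}.$$

Regularity and Eq.(6) give $\rho(\omega^{-1}E)=0$. Hence $\mu$ is carried by $U$, and $\mu=\tilde\mu|_U$.

Since there are no twins outside a null set, no cancellation occurs in the definition of $\mu$:

$$|\mu|=r_*(|g|\rho)+(-r)_*(|g|\rho)\ne0.\tag{7}$$

If $\tilde d<d$, then $\tilde\mu|_U=0$, which is a contradiction.

*Point 1(b).* Apply (a) with the circuit of larger dimension in the role of $\mathcal C$. This gives $\tilde d=d$. Each circuit then contains the other, so $\mu=\tilde\mu$.

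By Eq.(7), the images of $\rho$ and $\tilde\rho$ in $\mathbb R^{D+1}/\pm$ are equivalent measures. The maps to this quotient are injective on sets of full measure, and an injective Borel map between standard Borel spaces is a Borel isomorphism onto its image. The equation $\tilde r(Sz)=\epsilon(z)r(z)$ thus defines $S$ and $\epsilon$. Let $h$ be the density of $S^{-1}_*\tilde\rho$ with respect to $\rho$. Then $\mu=\tilde\mu$ gives $h\,(\tilde g\circ S)=\epsilon g$, and Eq.(4) follows.

If $\theta$ is continuous, compactness identifies the similarity space with the image of $\mathcal M$ in $\mathbb R^{D+1}/\pm$. This image is the support of the image of $\rho$, so it is the same for both circuits.

*Point 2.* We trade gain against threshold, as in the classical non-identifiability of location-scale mixtures [18]. Fix $A>\sup|f|$, and put $u=f/|f|$ and $\lambda=|f|/A$. By (S2), for almost every $z$,

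$$\phi(f\cdot\kappa+\theta)=\int\phi\big(Au\cdot\kappa+\theta/\lambda+\beta\big)\,q_\lambda(\beta)\,d\beta.\tag{8}$$

Let $\rho_A$ be the image of $q_{\lambda(z)}(\beta)\,d\beta\,\rho(dz)$ under

$$(z,\beta)\mapsto\big(u(z),\ \theta(z)/\lambda(z)+\beta\big)\in S^{D-1}\times\mathbb R.$$

The image of the same measure weighted by $g$ has a bounded density $g_A$ with respect to $\rho_A$. Set $f_A(u,t)=Au$ and $\theta_A(u,t)=t$. Close $\mathbb R$ into a circle, and put $\theta_A=0$ and $g_A=0$ on the added null set.

This is a circuit of dimension $D$, and its drive is $\Psi$ by Eq.(8). Its measure $\mu_A$ is carried by $\{|a|=A\}$, whereas $\mu$ is carried by $\{|a|\le\sup|f|\}$. These measures are mutually singular, and they are non-zero because $\Psi\not\equiv0$. None is therefore a restriction of another. □

**Remark.** The function $\arctan(\gamma s+b)$ is harmonic in the point $(-b/\gamma,1/\gamma)$ of the upper half-plane. If $\theta$ is bounded and $f$ is nowhere zero, the points of all neurons lie strictly inside a circle in that half-plane, centred on the vertical axis. Poisson's formula on this circle can then replace Eq.(8). It gives alternative circuits on $S^{D-1}\times S^1$ with smooth $f$ and $\theta$.

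**Proof of Corollary 1.** The circuit with maps $(T^\top f,T^{-1}g)$ is regular, has kernel $w$, and has drive $T^{-1}\Psi(T\kappa)=\Psi(\kappa)$. Apply Point 1(b) to this circuit and $\mathcal C$. □

### C One input and one readout

The next lemma is the main step. Enlarging a family of vector fields by limits and conjugations is a standard technique in control theory [19], and saturation was used in [20] to prove controllability of finite networks. Here saturation serves to isolate the leak.

**Lemma 3.** *Assume (I1). Let $Y:B(\mathcal M)\to\mathbb R$ be real-analytic. Suppose that $Y$ vanishes at all states reached from some $v_0$ in time less than $\delta$, under piecewise constant inputs with $|I|<\delta$. Then $Y=0$ on $V$.*

*Proof.* **Step 1: an invariant set.** The map $F$ is globally Lipschitz, and it is real-analytic by (S1). The vector fields $X_u(v)=-v+F(v)+ue$ therefore have flows $\Phi^u_t$ defined for all real $t$. These depend analytically on $(t,u,v)$ [21, Ch. X]. For each $n$, the analytic function

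$$(t,u)\mapsto Y\big(\Phi^{u_n}_{t_n}\circ\dots\circ\Phi^{u_1}_{t_1}(v_0)\big)$$

vanishes on an open subset of $\mathbb R^{2n}$, and hence everywhere. Let $Z$ be the closure of the set of all states of this form. Then $Y=0$ on $Z$, and every $\Phi^u_t$ preserves $Z$.

**Step 2: fields that preserve $Z$.** Let $\mathcal T$ be the set of globally Lipschitz vector fields whose flows preserve $Z$ for all real times. It has three properties.

- It is closed under pointwise limits with a common Lipschitz constant. Indeed, such convergence is uniform on compact pieces of trajectory, so the flows converge by Grönwall's inequality.
- It is a vector space. Multiples are time changes. For sums, the products $(\Phi^X_{t/n}\circ\Phi^{X'}_{t/n})^n$ converge to the flow of $X+X'$, because each step has local error $O(n^{-2})$ and Lipschitz constant $1+O(n^{-1})$.
- If $v\mapsto a+\lambda v$ maps $Z$ onto itself, with $\lambda>0$, and $X\in\mathcal T$, then $X(a+\lambda\,\cdot)\in\mathcal T$. This follows by conjugating the flow and rescaling time.

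Let $T$ be the closed subspace of constant fields in $\mathcal T$. Translations by its elements preserve $Z$, and $e=X_1-X_0\in T$.

**Step 3: saturation.** For $a\in T$ and $s\in\mathbb R$, the field $X_0(v+sa)+sa=-v+F(v+sa)$ lies in $\mathcal T$. Let $s\to\pm\infty$. Since $\|Wx\|_\infty\le\|w\|_\infty\|x\|_{L^1(\rho)}$, dominated convergence gives

$$X_\pm(v)=-v+W\big[\mathbb 1_{\{a=0\}}\phi(\theta+v)\big]\pm W\,\mathrm{sgn}(a)\ \in\ \mathcal T.\tag{9}$$

Subtracting the two fields shows that $W\,\mathrm{sgn}(a)\in T$. Hence $V_0\subset T$.

By (I1), we may now choose $a\in T$ that is non-zero a.e. Adding the two fields in Eq.(9) shows that $v\mapsto-v$ lies in $\mathcal T$. Thus $Z$ is invariant under dilations, $0\in Z$, and $F\in\mathcal T$.

**Step 4: dilation.** For $a\in T$ and $\lambda>0$, we obtain $F(a+\lambda\,\cdot)\in\mathcal T$. Letting $\lambda\to0$ gives $F(a)\in T$. By the definition of $V$, we have $V\subset T$. Since $0\in Z$, it follows that $V\subset Z$. □

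**Proof of Theorem 2.**

*The joint circuit.* Run both circuits under the same input. This defines one circuit on $\mathcal M\sqcup\tilde{\mathcal M}$, with measure $\rho+\tilde\rho$ and no connections between the two parts. The total mass of the measure plays no role. We mark the objects of the joint circuit with hats.

All operations act on the two parts separately. Hence the restrictions of $\hat V_0$ are $V_0$ and $\tilde V_0$, and the restrictions of $\hat V$ are dense subspaces of $V$ and $\tilde V$. Choose $a,a'\in\hat V_0$ that are non-zero a.e. on $\mathcal M$ and on $\tilde{\mathcal M}$, respectively. For all but countably many $t$, the function $a_1=a+ta'$ is non-zero a.e. on both parts. The joint circuit thus satisfies (I1), and Lemma 3 shows that

$$\int c\,\phi(\theta+a)\,d\rho-\int\tilde c\,\phi(\tilde\theta+a)\,d\tilde\rho\quad\text{is constant over }a\in\hat V.\tag{10}$$

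*Common coordinates.* We have $\hat V_0\subset\hat V$, because $2\hat W\mathrm{sgn}(a)=\lim_{s\to\infty}\big(\hat F(sa)-\hat F(-sa)\big)$. The space $\hat V$ is separable, since it is generated from one vector by a continuous map. Choose a dense sequence $a_2,a_3,\dots$ in $\hat V$, and set

$$\sigma=\mathrm{sgn}\,a_1,\qquad p=\big(\sigma\hat\theta,\ |a_1|,\ (a_j/a_1)_{j\ge2}\big).$$

Restrict $p$ to sets $\mathcal M'$ and $\tilde{\mathcal M}'$ of full measure on which $a_1\ne0$ and (I2) holds. Two neurons have the same third coordinate exactly when they share a pool, and the same $p$ exactly when they are twins. So $p$ is injective on each part, its image is Borel, and this image has finite fibres over $\mathbb R^{\mathbb N}$.

Apply Lemma 2 with $a=sa_1+\sum_{j\ge2}\kappa_ja_j$. It shows that whenever Eq.(10) holds with bounded weights $(\chi,\tilde\chi)$ in place of $(c,\tilde c)$,

$$p_*(\sigma\chi\rho)=p_*(\sigma\tilde\chi\tilde\rho).\tag{11}$$

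*Matching the neurons.* Let $m=p_*\rho$ and $\tilde m=p_*\tilde\rho$. Let $Q_0\subset p(\mathcal M')\cap p(\tilde{\mathcal M}')$ be the set on which both have positive density with respect to $m+\tilde m$. The two measures are equivalent on $Q_0$ and mutually singular outside it. Put $H=\mathcal M\setminus p^{-1}(Q_0)$, and define $\tilde H$ likewise. Eq.(11) then forces $\chi=0$ a.e. on $H$, and $\tilde\chi=0$ a.e. on $\tilde H$. In particular, this applies to $(c,\tilde c)$.

Each $z\in\mathcal M\setminus H$ has a unique partner $Sz\in\tilde{\mathcal M}\setminus\tilde H$ with $p(Sz)=p(z)$. For every $a\in\hat V$, we have $\sigma(z)a(z)=\sigma(Sz)a(Sz)$. Applying this identity to $\hat F(a)\in\hat V$ shows that Eq.(10) also holds for the weights

$$\chi=\sigma(z)\,w(z,\cdot),\qquad\tilde\chi=\sigma(Sz)\,\tilde w(Sz,\cdot).\tag{12}$$

Hence $w(z,\cdot)=0$ a.e. on $H$, for every $z\notin H$. By (I3), $H$ is null. The same argument applies to $\tilde H$.

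Set $\epsilon(z)=\sigma(z)\sigma(Sz)$ and $h=(d\tilde m/dm)\circ p$. The relations for $\theta$ and $e$ follow from $p\circ S=p$. Those for $c$ and $w$ are Eq.(11), applied to $(c,\tilde c)$ and to the weights of Eq.(12).

*Topology.* Under the continuity assumptions, all elements of $\hat V$ are continuous. The map $z\mapsto\pm(\hat\theta(z),a_1(z),a_2(z),\dots)$ identifies each similarity space with a compact subset of $\mathbb R^{\mathbb N}/\pm$. The two subsets are the supports of equivalent measures, so they coincide. □

### D Genericity

**Proof of Proposition 1.** We use Thom's multijet transversality theorem: the jets of a generic map, at one or several distinct points, are transverse to any given submanifold. We also use Whitney's theorem that embeddings are open and dense among maps from a closed $d$-manifold to a manifold of dimension $2d+1$ [22, Ch. II].

*Regularity.* Let $d<D$. By transversality, generic $f$ and $g$ are nowhere zero. The matrix $(f,df)$ has rank $d+1$ outside a set of codimension at least $D-d$, so $[f]$ is an immersion a.e. The pairs $z\ne z'$ with $f(z)=\pm f(z')$ form a manifold of dimension $2d-D<d$, or the empty set. Its projection to $\mathcal M$ is null. The circuit is therefore regular. By Eq.(6), almost every neuron also lies in a finite fibre of $[f]$.

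*Conditions (I1) and (I3).* Let $a_1=W\,\mathrm{sgn}(e)$. We impose two open conditions:

- $0$ is a regular value of $w$;
- $0$ is a regular value of $a_1$, and $da_1\not\equiv0$.

The first gives $w\ne0$ a.e., which implies (I3) because $c\not\equiv0$. The second implies (I1).

Each condition is dense by Sard's theorem. For general kernels, we can add a constant to $w$. We can also change $a_1$ by any smooth function $x$, by adding $x(z)\chi(z')$ to $w$, where $\int\chi\,\mathrm{sgn}(e)d\rho=1$. For rank $D$, first arrange that $f$ is nowhere zero and that $\kappa_0=\int g\,\mathrm{sgn}(e)d\rho\ne0$. Adding a generic constant vector to $g$ gives the first condition. Adding $x\,\kappa_0/|\kappa_0|^2$ to $f$ changes $a_1$ by $x$, which gives the second.

*Condition (I2).* Let $\psi_s=\phi(\theta+sa_1)$, so that $W\psi_s\in V$. The function $|a_1|$ takes infinitely many values. At points $z_i$ where these values are distinct and non-zero, the functions $s\mapsto\psi_s(z_i)$ are linearly independent by Lemma 1. The continuous functions $\psi_s$ therefore span an infinite-dimensional subspace of $L^2(\rho)$.

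For any $n$, we can thus choose $s_1,\dots,s_n$ and smooth functions $\chi_j$ with

$$\int\chi_j\,\mathrm{sgn}(e)\,d\rho=0,\qquad\int\chi_j\psi_{s_i}\,d\rho=\delta_{ij}.$$

For general kernels, adding $\sum_jx_j(z)\chi_j(z')$ to $w$ leaves $a_1$ unchanged and adds $x_j$ to $W\psi_{s_j}$. Take $n=2d+2$. By Whitney's theorem, arbitrarily small $x_j$ make $[W\psi_{s_1}:\dots:W\psi_{s_n}]$ a well-defined embedding in $\mathbb{RP}^{2d+1}$. This is an open condition, and it makes every pool a single neuron.

For rank $D$, take $n=D$ and add $\sum_ju_j\chi_j$ to $g$, with $u_j\in\mathbb R^D$. Arbitrarily small $u_j$ make the vectors $\int g\psi_{s_j}d\rho$ a basis, which is again an open condition. Then $V$ contains every component of $f$, and (I2) follows from the paragraph on regularity. □

### E Stable reconstruction

**Proof of Theorem 3.** Let $B$ be the transform of the true drive. Put $n=kR$, $u=f/|f|$ and $\alpha(z)=u(z)\cdot\omega$. Integrating over the component of $K$ orthogonal to $u(z)$ gives

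$$B(\omega)=\int g\;e^{-n^2(1-\alpha^2)/2}\;t_z(\alpha)\,d\rho,\qquad t_z(\alpha)=\mathbb E\big[\phi_z(R|f|G)\sin(n\alpha G)\big],\tag{13}$$

where $G$ is a standard normal variable, whose density we denote by $\varphi$.

*Away from $\Gamma$.* We have $|t_z|\le1$ and $\mathrm{dist}(\omega,\Gamma)^2\le2(1-\alpha^2)$. Hence

$$|B(\omega)|\le\|g\|_{L^1(\rho)}\,e^{-n^2\mathrm{dist}(\omega,\Gamma)^2/4}.\tag{14}$$

*On $\Gamma$.* For almost every $x$, we can write $\phi_z(x)=\int\mathrm{sgn}(x-y)P_z(dy)$, where $P_z$ is a probability measure with $P_z([-L,L])\ge\frac78$. Two integrations by parts give, uniformly in $a$,

$$\mathbb E\big[\mathrm{sgn}(G-a)\sin(mG)\big]=\frac2m\cos(ma)\,\varphi(a)+O(m^{-2}).$$

Take $a=y/(R|f|)$ and $m=n\alpha$, with $\frac12\le\alpha\le1$. For $|y|\le L$, we have $|ma|\le1$ and $|a|\le1/n$, so $\cos(ma)\varphi(a)\ge\varphi(0)/2$ when $n$ is large. The $P_z$-average of $\cos(ma)\varphi(a)$ is then at least $(\frac7{16}-\frac18)\varphi(0)$. For large $n$, uniformly in $z$,

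$$t_z(\alpha)\ge\frac{\varphi(0)}{2n}\qquad\big(\tfrac12\le\alpha\le1\big).\tag{15}$$

Let $\omega=u(z_0)$, and project Eq.(13) on $g(z_0)/|g(z_0)|$. By compactness, there is a radius $\delta$, independent of $z_0$, within which $\alpha\ge\frac12$ and the projection of $g$ is at least $\frac12\min|g|$. On this ball the integrand is positive.

On the smaller ball of radius $1/n$, the Gaussian factor is bounded below because $u$ is Lipschitz. By Eq.(15), this ball contributes at least a constant times $n^{-d-1}$. Outside the ball of radius $\delta$, injectivity of $[f]$ and compactness bound $1-\alpha^2$ away from zero, so the contribution is exponentially small in $n^2$. Since $B$ is odd, there is $c_0>0$ such that $|B|\ge3c_0R^{-d-1}$ on $\Gamma$ for all large $R$.

*Point 1.* The error bound gives $|B^*-B|\le c_0R^{-d-1}$. Hence $|B^*|\ge2c_0R^{-d-1}$ on $\Gamma$. Conversely, wherever this inequality holds, we have $|B|\ge c_0R^{-d-1}$. Eq.(14) then gives $\mathrm{dist}(\omega,\Gamma)\le\delta_R$, provided that $C_0$ is large enough.

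*Point 2.* Eq.(14) uses only the bound on the rates, so it applies to the second circuit and its own preferred directions. Combine it with $|B^*|\ge2c_0R^{-d-1}$ on $\Gamma$ and $\|g^*\|_{L^1}\le R$, and enlarge $C_0$.

*Point 3.* For each $\kappa$, the drive $\Psi_N(\kappa)$ of the finite network is an average of $N$ independent vectors with mean $\Psi(\kappa)$ and norm at most $\|g\|_\infty$. The mean over samples of $\mathbb E_K|\Psi_N(K)-\Psi(K)|$ is therefore at most $\|g\|_\infty/\sqrt N$. Markov's inequality gives the claim for $C_0\ge\|g\|_\infty/c_0$. □
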